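# Three Cuts Suffice: An Elementary Proof of Localization for Kernel Change-Point Detection under $m$-Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel change-point detection (KCPD) can segment text without labels, but its analysis must allow for dependence between neighboring sentences. Jia and Diaz-Rodriguez (2026) showed that, for $m$-dependent data, penalized KCPD with minimum segment length $\delta_T\asymp\sqrt{T\log T}$ places a boundary within $\delta_T$ of every true change, with probability tending to one. We give a short proof of this theorem for the same estimator and window, with the same constants in the hypotheses. The proof consists of one variance bound and one comparison, in which at most three cuts are added to the estimated segmentation. It needs no exponential concentration inequality and no analysis of population costs. It also removes their assumption of detectability on mixed intervals, which as stated excludes long sequences with two or more changes.

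## 1. Introduction

Unsupervised text segmentation can be carried out by embedding each sentence as a vector and searching for changes in the distribution of those vectors. KCPD performs this search by minimizing within-segment scatter in a feature space plus a penalty for each boundary. Since nearby sentences are dependent, guarantees for independent data do not directly apply.

Jia and Diaz-Rodriguez (2026), cited below as JD, treat this problem under $m$-dependence. Their principal guarantee is a localization theorem (JD, Theorem 4.12), proved in four stages:

1. Janson's inequality, applied to a dependency graph on pairs of indices, shows that all segment costs concentrate.
2. The expected cost of a segment containing one change is expanded, with corrections for dependence.
3. A dedicated assumption is used to rule out estimated segments containing two changes.
4. A missed change is inserted into the estimate, contradicting optimality.

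We show that a modified fourth stage does nearly all the work. Given a missed change, we cut at the change. On each side where the estimated segment extends beyond the adjacent true block, we also cut near the *far* end of that block. The two pieces meeting at the change are then homogeneous, however many changes the segment contained. An extra cut incurs an extra penalty, but it occurs only beside a long piece, and that length pays for it. The only probabilistic fact needed is that long averages are uniformly close to their means.

**Contributions.** We provide (i) a self-contained proof of the localization theorem from second moments; (ii) weaker hypotheses, since the proof needs only pairwise independence beyond lag $m$ and does not use Assumption 4.8 of JD; and (iii) a short deterministic proof of their other theorem, the oracle inequality.

## 2. Related Work

**Kernel change-point detection.** KCPD is due to Harchaoui and Cappé (2007) and, in penalized form, to Arlot et al. (2019). We use their interpretation of the cost as least squares in a Hilbert space. Garreau and Arlot (2018) proved consistency for independent observations.

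**Comparison arguments for penalized least squares.** Isolating a missed change by auxiliary cuts is a classical device, going back at least to Yao (1988). Apart from JD, the closest argument is that of Wang et al. (2020), who use the scalar form of identity (1) below and classify estimated segments by the number of changes they contain. Verzelen et al. (2023) give a sharp analysis of penalized least squares, and Zheng et al. (2022) reduce consistency to conditions on regions with at most one change. For independent noise and no length constraint, these works obtain finer localization than is considered here. Our addition is a placement of the cuts that respects the length constraint, handles any number of changes in the segment at once, and meets the constant in JD's signal condition.

**Theory under dependence.** Lavielle and Moulines (2000) analyze scalar least squares with dependent noise through maximal inequalities. KCPD under $m$-dependence is studied in JD and in the earlier preprint of Diaz-Rodriguez and Jia (2025). Our probabilistic step adapts the textbook proof of Rajchman's strong law: use second moments on a grid, and boundedness between grid points.

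## 3. Preliminaries and Problem

We observe $Y_1,\dots,Y_T\in\mathbb R^d$, with true change points $0=\tau_0<\tau_1<\dots<\tau_{K+1}=T$. All intervals are sets of integers, and block $i$ is $(\tau_{i-1},\tau_i]$. Let $k$ be a measurable positive definite kernel with RKHS $\mathcal H$, and put
$$Z_t=k(Y_t,\cdot)\in\mathcal H,\qquad \varepsilon_t=Z_t-\mathbb EZ_t .$$
Write $\bar Z_I$ and $\bar\varepsilon_I$ for averages over an interval $I$. The cost of $I$ is
$$\widehat C(I)=\sum_{t\in I}k(Y_t,Y_t)-\frac1{|I|}\sum_{s,t\in I}k(Y_s,Y_t)=\sum_{t\in I}\|Z_t\|^2-|I|\,\|\bar Z_I\|^2 ,$$
and $C(I)=\mathbb E\widehat C(I)$. For disjoint adjacent intervals $I,J$, substituting $\bar Z_{I\cup J}=(|I|\bar Z_I+|J|\bar Z_J)/(|I|+|J|)$ gives the usual analysis-of-variance identity
$$\widehat C(I\cup J)-\widehat C(I)-\widehat C(J)=\frac{\|\bar Z_I-\bar Z_J\|^2}{1/|I|+1/|J|}. \tag{1}$$
In particular, a cut never increases the unpenalized cost.

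**Penalized segmentation criterion.** A segmentation $\boldsymbol\tau'$ with $K'$ change points has penalized cost
$$L(\boldsymbol\tau')=\sum_{j=1}^{K'+1}\widehat C\big((\tau'_{j-1},\tau'_j]\big)+\beta_TK',\qquad \beta_T\ge0 .$$
It is *admissible* if all its segments have length at least $\delta_T>0$. The estimator $\widehat{\boldsymbol\tau}$, with $\widehat K$ change points, is any minimizer of $L$ among admissible segmentations. For $1\le i\le K$, we call $\tau_i$ *missed* if $\min_{0\le j\le\widehat K}|\widehat\tau_j-\tau_i|>\delta_T$.

## 4. KCPD Under $m$-Dependence

The kernel and the constants $m$ and $M$ are fixed. The number of changes, their positions and the block distributions may vary with $T$. The following hypotheses are Assumptions 4.1–4.7 of JD.

**Assumption 1** (dependence). $Y_s$ and $Y_t$ are independent for $|s-t|>m$. On block $i$ the sequence is strictly stationary with marginal law $P_i$.

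**Assumption 2** (kernel). The kernel is characteristic and takes values in $[0,M]$.

**Assumption 3** (separation). With $\mu_i$ the mean embedding of $P_i$ and $\Delta_i=\|\mu_i-\mu_{i+1}\|$, we have $\Delta_\star:=\min_i\Delta_i>0$.

**Assumption 4** (spacing). The length $\ell_T$ of the shortest block satisfies $\ell_T/\sqrt{T\log T}\to\infty$.

**Assumption 5** (penalty). $\beta_T=O(\sqrt{T\log T})$ and $\beta_T\ge16M\sqrt{2(8m+5)T\log T}+2M(1+6m)$.

**Assumption 6** (minimum length). $\delta_T\asymp\sqrt{T\log T}$ and $\delta_T\le\ell_T/3$.

**Assumption 7** (signal). For all large $T$,
$$\tfrac12\delta_T\Delta_\star^2>\beta_T+3\lambda_T\sqrt T+\overline B_T,$$
where $\lambda_T=4\sqrt2\,M\sqrt{(8m+5)\log T}$ and $\overline B_T=(4m+2)M+(2m^2+2m)M/\delta_T$.

We keep these statements intact for comparison. The proofs do not use the characteristic property, the lower bound in Assumption 5, or stationarity beyond a constant mean embedding on each block. JD's remaining hypothesis, their Assumption 4.8, is not imposed.

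### 4.1. Theoretical Results

Randomness enters the argument only through
$$\eta_T=\max\big\{\|\bar\varepsilon_I\|:\ I\subseteq(0,T]\text{ an interval},\ |I|\ge\delta_T\big\}.$$

**Lemma 1** (long averages). Under Assumptions 1, 2 and 6, $\mathbb E\eta_T\to0$.

*In words, the noise averages out on all intervals of admissible length simultaneously.*

The next statement holds for every realization of the data.

**Proposition 2** (three cuts). Under Assumptions 1–3 and 6, if some true change point is missed, then
$$\Delta_\star^2\le\frac{2\beta_T}{\delta_T}+\frac{9\beta_T}{\ell_T}+8\sqrt M\,\eta_T. \tag{2}$$

*Up to terms that will vanish, a missed change has squared size at most $2\beta_T/\delta_T$. Assumption 7 places every change above that level.*

For completeness we include the oracle inequality (JD, Theorem 4.11), which is not needed for localization. Let $L^\star$ be the criterion $L$ with $C$ in place of $\widehat C$.

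**Theorem 3** (oracle inequality). Under Assumption 2, for every $T\ge2$ and every realization,
$$L^\star(\widehat{\boldsymbol\tau})\le 2MT\le\inf_{\boldsymbol\tau'}L^\star(\boldsymbol\tau')+2\lambda_TT .$$
The same holds if $\widehat{\boldsymbol\tau}$ minimizes $L$ without the length constraint.

*With this remainder term, the inequality follows from boundedness alone.*

Lemma 1 and Proposition 2 give the main theorem.

**Theorem 4** (localization rate). Under Assumptions 1–7, as $T\to\infty$,
$$\Pr\Big(\forall\,1\le i\le K:\ \min_{0\le j\le\widehat K}|\widehat\tau_j-\tau_i|\le\delta_T\Big)\longrightarrow1 .$$
Consequently, $\max_{1\le i\le K}\min_{0\le j\le\widehat K}|\widehat\tau_j-\tau_i|=O_p(\delta_T)$.

*This is Theorem 4.12 of JD with one hypothesis removed.*

**Remark.** Removing that hypothesis matters. Read literally, it is incompatible with Assumptions 1–7 when $K\ge2$ and $T$ is large, whereas Theorem 4 allows $K\to\infty$. Also, JD's proof uses $m$-dependence in its usual joint sense and yields a failure probability of at most $2/T$ for large $T$. Under that reading, Proposition 2 yields $1/T$. Appendix B verifies both points; neither is used in proving Theorem 4.

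## 5. Conclusion

Localization for length-constrained KCPD follows from the splitting identity, a variance bound and a comparison with one refinement of the estimate. No assumption on intervals containing several changes is needed. As in JD, the guarantee is that no true change is missed, and it makes no assertion about spurious boundaries.

## Impact Statement

This note concerns the proof of a guarantee for an existing method and introduces no new data or system.

## A. Proofs

### A.1. Proof of Lemma 1

Since $\|Z_t\|^2\le M$, we have $\|\varepsilon_t\|\le2\sqrt M$ and $\mathbb E\|\varepsilon_t\|^2\le M$. Thus $\mathbb E\langle\varepsilon_s,\varepsilon_t\rangle$ is at most $M$, and by independence it vanishes for $|s-t|>m$. Hence $S_I=\sum_{t\in I}\varepsilon_t$ satisfies
$$\mathbb E\|S_I\|^2\le(2m+1)M|I|. \tag{3}$$

Let $w=\lceil\sqrt T(\log T)^{1/4}\rceil$, and let $Q$ be the sum of $\|S_B\|^2$ over the cells $B=(0,w],(w,2w],\dots$ contained in $(0,T]$. By (3), $\mathbb EQ\le(2m+1)MT$.

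Any interval $I$ consists of at most $|I|/w$ whole cells and at most $2w$ further indices, so
$$\|S_I\|\le\frac{|I|}{w}\sqrt Q+4\sqrt M\,w .$$
Divide by $|I|\ge\delta_T$, maximize over $I$, and use $\mathbb E\sqrt Q\le\sqrt{\mathbb EQ}$:
$$\mathbb E\eta_T\le\frac{\sqrt{(2m+1)MT}}{w}+\frac{4\sqrt M\,w}{\delta_T}=O\big((\log T)^{-1/4}\big).\qquad\square$$

### A.2. Proof of Proposition 2

We drop the subscript $T$. Let $\tau_i$ be missed, and let $(a,b]$ be the estimated segment containing it. Then $\tau_i-a>\delta$ and $b-\tau_i>\delta$; if $b=T$, the latter holds because $T-\tau_i\ge\ell$. Define
$$u=\begin{cases}a,&a\ge\tau_{i-1},\\ \tau_{i-1}+\lfloor\delta\rfloor,&a<\tau_{i-1},\end{cases}\qquad\quad v=\begin{cases}b,&b\le\tau_{i+1},\\ \tau_{i+1}-\lfloor\delta\rfloor,&b>\tau_{i+1}.\end{cases}$$
The inner pieces $I=(u,\tau_i]$ and $J=(\tau_i,v]$ lie in blocks $i$ and $i+1$, respectively. Call a side *trimmed* if the second case applies to it, and let $q\in\{0,1,2\}$ be the number of trimmed sides.

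On an untrimmed side, the inner piece has length greater than $\delta$. On a trimmed side, the inner piece has length at least $\ell-\delta\ge2\ell/3>\delta$, and the outer piece, $(a,u]$ or $(v,b]$, has length at least $\lfloor\delta\rfloor+1>\delta$. Cutting at $u$, $v$ and $\tau_i$ therefore gives an admissible segmentation with $q+1$ additional change points.

Make the cut at $\tau_i$ last. The earlier cuts do not increase the unpenalized cost, and the last one lowers it by the right side of (1). By optimality of $\widehat{\boldsymbol\tau}$, this saving is at most the added penalty $(q+1)\beta$. Therefore
$$\|\bar Z_I-\bar Z_J\|^2\le(q+1)\beta\Big(\frac1{|I|}+\frac1{|J|}\Big)\le(q+1)\beta\Big(\frac{2-q}{\delta}+\frac{3q}{2\ell}\Big)\le\frac{2\beta}{\delta}+\frac{9\beta}{\ell},$$
because $(q+1)(2-q)\le2$ and $q(q+1)\le6$.

On the other hand, $\bar Z_I-\bar Z_J=(\mu_i-\mu_{i+1})+(\bar\varepsilon_I-\bar\varepsilon_J)$, where $\|\bar\varepsilon_I-\bar\varepsilon_J\|\le2\eta$ and $\Delta_i\le2\sqrt M$. Expanding the square gives
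$$\|\bar Z_I-\bar Z_J\|^2\ge\Delta_i^2-4\Delta_i\eta\ge\Delta_\star^2-8\sqrt M\,\eta .$$
The two bounds together give (2). $\square$

### A.3. Proof of Theorem 3

Both $\widehat C(I)$ and $C(I)$ lie in $[0,M|I|]$, so the population costs of the estimated segments sum to at most $MT$. Comparison with the one-segment partition gives $\beta_T\widehat K\le L(\widehat{\boldsymbol\tau})\le MT$. Hence $L^\star(\widehat{\boldsymbol\tau})\le2MT$. The second inequality follows from $L^\star\ge0$ and $\lambda_T\ge M$. $\square$

### A.4. Proof of Theorem 4

There is nothing to prove when $K=0$. Otherwise, Assumptions 6 and 7 give a constant $c>0$ such that, for large $T$,
$$\Delta_\star^2-\frac{2\beta_T}{\delta_T}>\frac{6\lambda_T\sqrt T}{\delta_T}\ge2c .$$
By Assumptions 4 and 5, $9\beta_T/\ell_T\le c$ for large $T$. By (2), a missed change point then forces $8\sqrt M\,\eta_T\ge c$. Markov's inequality and Lemma 1 give
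$$\Pr(\text{some change point is missed})\le\frac{8\sqrt M}{c}\,\mathbb E\eta_T\longrightarrow0.\qquad\square$$

## B. Details for the Remark

### B.1. The omitted assumption

Assumption 4.8 of JD asks for constants $c_0>0$ and $C_m\ge0$ with the following property for large $T$. Every interval $[s,e]$ of length at least $2\delta_T$ with $s\le\tau_i<\tau_{i+1}\le e$ can be cut at a point of $[\tau_i,\tau_{i+1})$ into pieces $I,J$, each of length at least $\delta_T$, so that
$$C(I\cup J)-C(I)-C(J)\ge c_0(\tau_{i+1}-\tau_i)\Delta_\star^2-C_m. \tag{4}$$

Suppose $K\ge2$ and take $[s,e]=[\tau_1,\tau_2]$. Only its first index lies outside block 2, so for any cut with left piece $I$ we have $\|\mathbb E\bar Z_I-\mathbb E\bar Z_J\|=\Delta_1/|I|$. By (1) and (3), the left side of (4) is at most
$$\frac{\Delta_1^2/|I|^2+2\mathbb E\|\bar\varepsilon_I\|^2+2\mathbb E\|\bar\varepsilon_J\|^2}{1/|I|+1/|J|}\le4M+2(2m+1)M .$$
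The right side of (4) tends to infinity by Assumptions 6 and 7. Thus (4) fails for large $T$.

Assumptions 1–7 alone do allow $K\to\infty$. Take a Gaussian kernel and independent observations whose law alternates between two fixed distinct distributions on blocks of length of order $T^{3/4}$. Set $\beta_T$ equal to its lower bound and $\delta_T=A\sqrt{T\log T}$ for a sufficiently large constant $A$.

### B.2. Failure probability under joint $m$-dependence

Suppose that $(Y_s)_{s\le t}$ is independent of $(Y_s)_{s>t+m}$ for every $t$. The observations along any arithmetic progression $R$ of step $m+1$ are then mutually independent.

McDiarmid's (1989) inequality states that if a function $f$ of $n$ independent variables changes by at most $h$ when one variable changes, then $\Pr(f>\mathbb Ef+r)\le\exp(-2r^2/(nh^2))$ for $r>0$. Following the standard argument for kernel means (Gretton et al., 2012), apply it to $f=\|\sum_{t\in R}\varepsilon_t\|$, for which $h=2\sqrt M$ and $\mathbb Ef\le\sqrt{M|R|}$. This gives
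$$\Pr\Big(f>\big(1+\sqrt{6\log T}\big)\sqrt{M|R|}\Big)\le T^{-3}.$$

There are at most $T^2$ such progressions in $(0,T]$, and each interval is a disjoint union of at most $m+1$ of them. By a union bound and Cauchy–Schwarz, with probability at least $1-1/T$,
$$\eta_T\le\big(1+\sqrt{6\log T}\big)\sqrt{(m+1)M/\delta_T}.$$
The right side tends to zero, so it is eventually below the threshold $c/(8\sqrt M)$ of Section A.4. For large $T$, the probability of missing any change point is therefore at most $1/T$.
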